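\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathbb{E}_{C}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\Msp}{\mathcal{M}_{sp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Double Robustness and Local Efficiency\\
for Proximal Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the control arm of a trial crosses over to treatment, its long-term untreated outcome goes unobserved. Park, Yang, Lipkovich, Ye and Shan recover the mean of this outcome from external controls and two proxies of a latent confounder. Their main theorem gives the double robustness, efficient influence function and local efficiency of the resulting estimator. We give a simpler, self-contained proof of all four parts of that theorem. It rests on two identities, each obtained by conditioning once, and on one use of the contraction principle. No bridge function is differentiated along a submodel, and no tangent space is decomposed. As in the original, we assume latent parallel trends, valid and complete proxies, overlap, existence of both bridge functions, and cross-fitting with a square-integrable envelope. Efficiency further requires surjective conditional expectation operators, together with either correct smooth parametric fits or a product rate. We also state the moment and submodel conditions that the original leaves implicit.
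\end{abstract}

\section{Introduction}

\subsection{Background}

An open-label extension prolongs the follow-up of a randomized controlled trial (RCT), but it offers the active treatment to the control arm. The long-term comparison must then draw on an external control (EC) cohort, which may differ from the trial both in unmeasured characteristics and in the level of its outcomes.

\citet{park} handle both differences by transporting the change in the outcome between two periods, using proxies to adjust for what is unmeasured. Their proximal doubly robust (PDR) estimator combines two bridge functions. Their main result \citep[Theorem 4.2]{park} states that one correct bridge suffices for consistency. It also gives the efficient influence function (EIF) when two conditional expectation operators are surjective, and conditions under which the estimator attains the corresponding bound.

The delicate part is efficiency. The model consists of the laws at which an integral equation can be solved, so one must determine in which directions the true law can move without losing solvability. We show that a fixed-point equation settles this question, and that the calculation of the influence function is already contained in double robustness.

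\subsection{Related Work and Limitations}

\paragraph{Proximal Identification}
Removing a latent variable by a completeness condition is due to \citet{miao}, and our identification step is their argument applied to a trend. It is also known that when both observed bridge equations are solvable, only one bridge needs a latent interpretation \citep{kallus,su}. The two-sample setting of \citet{su} is especially close to the present one.

\paragraph{Score Calculations}
The proof in \citep{park} follows \citet{cui}. It differentiates the bridge equation along a submodel, rewrites the derivative through conditional scores, describes the tangent space as a direct sum, and splits the candidate influence function between the summands. The proof in \citep{park} does not construct submodels having the stated scores. Table~\ref{tab:compare} compares that argument with ours.

\paragraph{Local Just-Identification}
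A second route uses the general theory of \citet{chensantos}. \citet{chenxie} show that a negative control model has a full tangent space exactly when its operator has dense range. \citet{yaoyin} use the same principle for a proximal instrumental variable model, and observe that the adjoint equation makes it unnecessary to differentiate the bridge. \citet{graham} study tangent spaces and differentiability for ill-posed problems, and show that the class of submodels matters. These works reach ill-posed operators, which our efficiency argument does not. In return they need general machinery or regularity conditions of their own. Under the surjectivity assumed in \citep{park}, a direct construction replaces that machinery.

\paragraph{Doubly Robust Estimating Equations}
The product form of the bias is familiar \citep{rotnitzky,kallus,ghassami}, as is the variance bound for cross-fitting \citep{dml}. Reading a pathwise derivative from an estimating equation that is insensitive to its nuisance functions is a classical idea \citep{newey}; see \citet{ckb} for a recent general account. Linear tilts of a density are the textbook way to produce bounded scores \citep[Chapter 25]{vdv}. Our fixed-point step is an instance of the fact that invertibility of an operator survives small perturbations.

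\begin{table}[t]
\caption{Steps of the original proof and their replacements.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
Step & \citet{park} & This paper \\
\midrule
Identification & Latent equations for both bridges, using two completeness conditions & One latent equation, using one completeness condition \\
Pathwise derivative & Derivative of the bridge equation, then conditional score algebra & One difference quotient \\
Tangent space & Direct sum of two score spaces, then a decomposition of the EIF & One contraction, which yields every bounded score \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

The theorem belongs to \citet{park}, and the ideas credited above are not ours. Our contribution is to arrange them into a short and complete proof under the assumptions of Sections~\ref{sec:framework}--\ref{sec:pdr} and Appendix~\ref{app:reg}.
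\begin{itemize}
\item First, we reduce the algebra to two identities for the mean of the estimating function (Lemma~\ref{lem:two}). They give double robustness and the bias formula. Their difference gives the derivative along regular submodels.
\item Second, when the operators are surjective, we show that every sufficiently small bounded tilt of the true law remains in the model. This identifies the EIF with no projection or decomposition.
\item Finally, one expansion of the cross-fitted estimator gives consistency and, for correct parametric fits or under a product rate, asymptotic normality.
\end{itemize}
No result of \citep{park} is used. Beyond standard probability and functional analysis, we cite only the textbook characterization of efficient estimators stated in Appendix~\ref{app:reg}.

\section{Statistical Framework}\label{sec:framework}

\subsection{Problem Statement}

Let $S=1$ mark the RCT and $S=0$ the EC. Write $X$ for the covariates, $U$ for the latent confounder, and $W,Z$ for two proxies. The outcomes $Y_\pre$ and $Y_0$ belong to the trial and extension periods, and $A_\pre$ is the treatment in the trial period. The EC is never treated. Set
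\[
T=S(1-A_\pre),\qquad C=1-S,\qquad \Delta=Y_0-Y_\pre,\qquad \pi=P(T=1)>0 .
\]
Thus $T$ and $C$ indicate the RCT controls and the EC, and $\{A_\pre=0\}$ is the disjoint union of these two groups. We observe $n$ independent copies of a record $O$ with law $P$. The record contains $(S,A_\pre,X,W,Y_\pre,CZ,CY_0)$.

Let $Y_\pre^{s,(0)}$ and $Y_0^{s,(0,0)}$ be the integrable counterfactual outcomes in cohort $s$ without treatment. They equal the observed outcomes for a member of cohort $s$ who has remained untreated up to the period in question. Within the RCT, randomization makes $A_\pre$ independent of $(U,X)$ and the counterfactual outcomes. The target is
\[
\tau=\E\bigl[Y_0^{1,(0,0)}\mid S=1\bigr].
\]
For convenience we take $\Delta$ to have finite variance in the EC. Remark~\ref{rem:moments} reduces this to the integrability used implicitly in \citep{park}.

\subsection{Conditional Parallel Trend Given Latent Factors}

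The cohorts may differ in level, provided the difference at given $(U,X)$ is the same in both periods.

\begin{assumption}[Latent parallel trends]\label{A:trend}
$\E[Y_0^{1,(0,0)}-Y_0^{0,(0,0)}\mid U,X]=\E[Y_\pre^{1,(0)}-Y_\pre^{0,(0)}\mid U,X]$.
\end{assumption}

\section{Nonparametric Proximal Identification}\label{sec:id}

The assumptions of this section are among those of \citep[Section 3]{park}.

\begin{assumption}[Proxies]\label{A:proxy}
$\Delta\ind Z\mid U,X,S=0$ and $W\ind(S,Z)\mid U,X,A_\pre=0$.
\end{assumption}

\begin{assumption}[Latent ignorability]\label{A:ignor}
For $s=0,1$, each of $Y_\pre^{s,(0)}$ and $Y_0^{s,(0,0)}$ is independent of $S$ given $(U,X)$.
\end{assumption}

\begin{assumption}[Positivity]\label{A:pos}
$P(S=0\mid U,X)>0$ almost surely in the RCT.
\end{assumption}

Write $\EC$ for expectation given $S=0$, and put $\langle f,g\rangle=\E[Cfg]$, with norm $\|\cdot\|$. Up to a constant factor, this is the $L_2$ norm of the EC. Let $H_W$ and $H_Z$ be the Hilbert spaces of functions of $(W,X)$ and of $(Z,X)$ with finite norm.

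\begin{definition}[Bridge functions]\label{def:bridge}
The bridge functions $d\in H_W$ and $q\in H_Z$ solve
\begin{align}
\EC[\Delta-d(W,X)\mid Z,X]&=0,\label{eq:d}\\
\E[\,T-Cq(Z,X)\mid W,X]&=0.\label{eq:q}
\end{align}
We write $\delta=\Delta-d(W,X)$.
\end{definition}

As in \citep{park}, both bridges are taken to exist throughout. If there are several solutions, fix any one of each.

\begin{assumption}[Completeness]\label{A:comp}
If $\|v(U,X)\|<\infty$ and $\EC[v(U,X)\mid Z,X]=0$, then $v(U,X)=0$ almost surely in the EC.
\end{assumption}

This is Assumption 3.5(i) of \citep{park}, applied, as it is there, within levels of $X$. The other completeness conditions of that paper are not needed.

\begin{theorem}\label{thm:id}
Suppose that Assumptions~\ref{A:trend}--\ref{A:comp} hold and that both bridges exist. Then
\[
\tau=\E[Y_\pre+d(W,X)\mid T=1].
\]
\end{theorem}

The proof is in Appendix~\ref{app:id}. The weighting formula $\pi\tau=\E[TY_\pre+Cq\Delta]$ needs no separate argument, since it is the case $g=0$ of Lemma~\ref{lem:two}(b).

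\section{Proximal Doubly Robust Estimation}\label{sec:pdr}

Define $F:H_W\to H_Z$ and its adjoint $F':H_Z\to H_W$ by
\[
Fg=\EC[g\mid Z,X],\qquad F'h=\EC[h\mid W,X].
\]
The model $\Msp$ contains each law $Q$ of $O$, with both control groups present, under which \eqref{eq:d} has a solution $d_Q$ that is square-integrable in the EC. The target at $Q$ is
\[
\tau(Q)=\E_Q[Y_\pre+d_Q\mid T=1],
\]
which we require to be finite. Theorem~\ref{thm:id} says that $\tau(P)=\tau$.

For functions $g(W,X)$ and $h(Z,X)$, let
\[
m(g,h)=T(Y_\pre+g-\tau)+Ch(\Delta-g),\qquad \psi=m(d,q)/\pi .
\]
Here $\tau$ always denotes the true value. With $P_n$ the empirical mean, the PDR estimator is
\[
\hat\tau=\frac{P_n\{T(Y_\pre+\hat d)+C\hat q(\Delta-\hat d)\}}{P_nT}.
\]

\begin{assumption}[Cross-fitting]\label{A:fit}
The sample is divided into a fixed number of folds, and each fold is evaluated with a pair $(\hat d,\hat q)$ that is independent of it. Each pair satisfies the following.
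\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item At an independent draw of $O$, $\hat d\to d^*$ and $C\hat q\to Cq^*$ in probability, for fixed functions $d^*$ and $q^*$ common to all folds.
\item With probability tending to one, $\hat d\in H_W$, $\hat q\in H_Z$ and $|m(\hat d,\hat q)|\le M$, where $M$ is a fixed function with $PM^2<\infty$.
\end{enumerate}
\end{assumption}

These requirements come from Assumption 4.1 of \citep{park} and condition 4 of its Appendix F.1. That condition supplies the envelope $M$ over the neighborhood in which the fits are taken to lie.

\begin{theorem}[{\citep[Theorem 4.2]{park}}]\label{thm:main}
Suppose that Assumptions~\ref{A:trend}--\ref{A:fit} hold and that both bridges exist.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $d^*=d$ or $q^*=q$, then $\hat\tau\to\tau$ in probability.
\item If $F$ and $F'$ are surjective and $P\psi^2<\infty$, then $\psi$ is the EIF of $\tau$ in $\Msp$ at $P$, relative to the regular submodels of Appendix~\ref{app:reg}.
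\item If $d^*=d$, $q^*=q$, and the fits satisfy the parametric conditions of Appendix~\ref{app:reg}, then
\begin{equation}\label{eq:linear}
\sqrt n(\hat\tau-\tau)=\sqrt n\,P_n\psi+o_P(1)\rightsquigarrow N(0,P\psi^2).
\end{equation}
If also $F$ and $F'$ are surjective, then $\hat\tau$ is regular and attains the efficiency bound of $\Msp$ at $P$.
\item The conclusions of (iii) hold without the parametric conditions if $d^*=d$, $q^*=q$, and on each fold
\[
\min\bigl\{\|F'(\hat q-q)\|\,\|\hat d-d\|,\ \|\hat q-q\|\,\|F(\hat d-d)\|\bigr\}=o_P(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is to average the same function $m(d_Q,q)$ under two laws. Under $Q$ the first bridge is correct, so the mean is proportional to $\tau(Q)-\tau$. Under $P$ the second bridge is correct, so the mean is zero. The change in the target is therefore an integral against $Q-P$, from which the derivative can be read off.

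Part (iii) concerns correctly specified models fitted by estimating equations, which is the setting of the regularity conditions in \citep{park}. Convergence of the fits alone would not suffice. By \eqref{eq:bias} below, the choices $\hat d=d+n^{-1/8}$ and $\hat q=q+n^{-1/8}$ leave a bias of order $n^{-1/4}$.

\section{Discussions}

Surjectivity enters the proof only by making $F$ invertible. Consistency and the expansion \eqref{eq:linear} do not use it. It is nevertheless a strong condition, since a compact operator cannot map onto an infinite-dimensional space. For efficiency in ill-posed problems we refer to \citep{chenxie,graham}.

As in \citep{park}, the bound is that of $\Msp$, which does not impose randomization as a restriction on the observed law. We make no efficiency claim for smaller models. We also do not treat the extension to missing outcomes in the appendix of \citep{park}.

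\appendix

\section{Notation}

For a law $Q$ we write $Qf=\int f\,dQ$, holding any fitted functions fixed. By \eqref{eq:q}, each $g\in H_W$ satisfies $\E[T|g|]=\E[\,|g|\,\E(Cq\mid W,X)]\le\|q\|\,\|g\|$. Hence
\begin{equation}\label{eq:L1}
P|(T-Cq)g|=\E[T|g|]+\E[C|qg|]\le 2\|q\|\,\|g\| .
\end{equation}
In particular, $g$ is well defined and integrable among the RCT controls, and $m(g,q)$ is $P$-integrable.

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

Put $V=(U,X)$ and $D^s=Y_0^{s,(0,0)}-Y_\pre^{s,(0)}$. By Assumptions~\ref{A:trend} and~\ref{A:ignor}, $\E[D^s\mid V,S]=\mu(V)$ for a single function $\mu$ and both values of $s$. Let $\nu(V)=\E[d(W,X)\mid V,A_\pre=0]$. Since $\Delta=D^0$ in the EC, Assumption~\ref{A:proxy} gives
\[
\EC[\delta\mid V,Z]=\mu(V)-\nu(V),\qquad \E[d(W,X)\mid V,T=1]=\nu(V).
\]
The first equation and \eqref{eq:d} give $\EC[\mu-\nu\mid Z,X]=0$, and $\|\mu-\nu\|\le\|\delta\|<\infty$. By completeness, $\mu=\nu$ almost surely in the EC. By positivity, the same is true in the RCT. The second equation and randomization now give
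\[
\E[Y_\pre+d\mid T=1]=\E[Y_\pre^{1,(0)}+\mu(V)\mid S=1]=\E[Y_\pre^{1,(0)}+D^1\mid S=1]=\tau.\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Regularity Conditions}\label{app:reg}

\paragraph{Regular submodels}
A submodel is a path $P_\eps\in\Msp$, for small $\eps\ge0$, with bridges $d_\eps$ and with $(P_0,d_0)=(P,d)$. It has densities $p_\eps$ with respect to a probability measure $\lambda$, and a score $\ell$ in the sense that
$(\sqrt{p_\eps}-\sqrt{p_0})/\eps\to\ell\sqrt{p_0}/2$ in $L_2(\lambda)$. Multiplying by $\sqrt{p_\eps}+\sqrt{p_0}$ shows that $(p_\eps-p_0)/\eps\to\ell p_0$ in $L_1(\lambda)$. Write $m_\eps=m(d_\eps,q)$. We call the submodel \emph{regular} if:
\begin{itemize}
\item[(R)] $m_\eps$ is $P$-integrable, $m_\eps\to m_0$ in $\lambda$-measure, and $m_\eps(p_\eps-p_0)/\eps$ is uniformly $\lambda$-integrable along every sequence $\eps\downarrow0$.
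\end{itemize}
This makes explicit the interchange of limit and integral used in \citep{park}. Some such condition is needed even to differentiate a mean. By the Cauchy--Schwarz inequality, (R) holds whenever $d_\eps\to d$ pointwise and $Pm_\eps^2+P_\eps m_\eps^2$ stays bounded.

A \emph{gradient} is a mean-zero $f\in L_2(P)$ such that $\{\tau(P_\eps)-\tau\}/\eps\to P(f\ell)$ along every regular submodel. The EIF is the gradient lying in the closed linear span of the scores. We use the following result \citep[Theorem 25.20 and Lemma 25.23]{vdv}. If the scores form a cone and $\psi$ is the EIF, then every regular estimator has asymptotic variance at least $P\psi^2$, and every estimator satisfying \eqref{eq:linear} is regular. Our scores form a cone because $\eps$ can be rescaled.

\paragraph{Parametric fits}
These conditions are used only in part (iii). They are drawn from Assumption 4.1(i) and conditions 1--4 of Appendix F.1 in \citep{park}. The bridges have working models $d(\cdot;\alpha)$ and $q(\cdot;\gamma)$, with Euclidean parameter $\beta=(\alpha,\gamma)$. The value $\beta_0=(\alpha_0,\gamma_0)$ gives $(d,q)$.
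\begin{enumerate}[itemsep=0pt]
\item The estimate $\hat\beta$ converges to $\beta_0$ in probability and solves $P_n'\phi(\beta)=0$. Here $\phi$ is an estimating function, and $P_n'$ averages over a training sample from $P$ whose size is of order $n$.
\item $\phi(\beta_0)$ has mean zero and finite variance, and $J=P\,\partial_\beta\phi(\beta_0)$ is invertible.
\item On a ball around $\beta_0$, both $\phi(\beta)$ and $m(d(\cdot;\alpha),q(\cdot;\gamma))$ are differentiable in $\beta$, with derivatives bounded by an integrable function.
\end{enumerate}

\subsection{Proof}

\begin{lemma}\label{lem:two}
Whenever the function being averaged is integrable,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $Q\,m(d_Q,h)=Q(T=1)\{\tau(Q)-\tau\}$ for every $Q\in\Msp$ and every $h$;
\item $P\,m(g,q)=0$ for every $g$.
\end{enumerate}
In particular, $P\,m(d,h)=0$.
\end{lemma}

\begin{proof}
The two terms of $m(d_Q,h)$ vanish outside disjoint events, so each is integrable. The mean of the first is the right side of (a). The second has mean zero, by conditioning on $(Z,X)$ in the EC. Taking $Q=P$ and using Theorem~\ref{thm:id} gives $P\,m(d,h)=0$. For (b), the difference $m(g,q)-m(d,q)=(T-Cq)(g-d)$ has mean zero, by conditioning on $(W,X)$.
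\end{proof}

\paragraph{Part (ii): $\psi$ is a gradient.}
Take a regular submodel, and subtract (b) with $g=d_\eps$ from (a) with $Q=P_\eps$ and $h=q$. By (R) and Vitali's convergence theorem,
\[
P_\eps(T=1)\,\frac{\tau(P_\eps)-\tau}{\eps}
=\int m_\eps\,\frac{p_\eps-p_0}{\eps}\,d\lambda\longrightarrow P(m_0\ell).
\]
Since $P_\eps(T=1)\to\pi$, $m_0=\pi\psi$ and $P\psi=0$, the function $\psi$ is a gradient.

\paragraph{Part (ii): every bounded mean-zero function is a score.}
If $Fg=0$, surjectivity of $F'$ lets us write $g=F'h$, and then $\|g\|^2=\langle h,Fg\rangle=0$. Thus $F$ is bijective, and $F^{-1}$ is bounded by Banach's inverse theorem.

Fix a bounded $\ell$ with $P\ell=0$, and let $dP_\eps=(1+\eps\ell)\,dP$ for small $\eps$. This path has score $\ell$ and the same square-integrable functions as $P$. By Bayes' rule, $d+u$ with $u\in H_W$ solves \eqref{eq:d} under $P_\eps$ exactly when $\EC[(1+\eps\ell)(\delta-u)\mid Z,X]=0$. Because $\EC[\delta\mid Z,X]=0$, this equation is
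\begin{equation}\label{eq:fixed}
u=\eps F^{-1}\EC[\ell(\delta-u)\mid Z,X].
\end{equation}
The right side maps $H_W$ into itself with Lipschitz constant at most $\eps\|F^{-1}\|\,\|\ell\|_\infty$, which is below $1/2$ for small $\eps$. So \eqref{eq:fixed} has a unique solution $u_\eps$. Its norm is at most twice that of the image of $0$, and hence is $O(\eps)$.

Set $d_\eps=d+u_\eps$. By \eqref{eq:L1}, $P_\eps\in\Msp$ and $m_\eps-m_0=(T-Cq)u_\eps\to0$ in $L_1(P)$. With $\lambda=P$, the quotient in (R) is $m_\eps\ell$, which converges in $L_1(P)$. The path is therefore regular.

Bounded mean-zero functions are dense among the mean-zero elements of $L_2(P)$, so $\psi$ lies in the closure of the scores and is the EIF. The same density shows that $\psi$ is the only possible gradient for any class of submodels that contains these tilts.

\paragraph{An expansion of $\hat\tau$.}
Write $m^*=m(d^*,q^*)$, and let $\hat m_k=m(\hat d,\hat q)$ for the pair used on fold $k$, which has size $n_k$. Assumption~\ref{A:fit}(i) gives $\hat m_k\to m^*$ in probability at an independent draw. On the event in Assumption~\ref{A:fit}(ii) we have $|\hat m_k|\le M$. It follows that $|m^*|\le M$ and, by dominated convergence, that
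\[
r_k^2:=P(\hat m_k-m^*)^2=o_P(1).
\]
Given the fit, the sum of $(\hat m_k-m^*)/n$ over fold $k$ has mean $(n_k/n)P(\hat m_k-m^*)$ and variance at most $r_k^2/n$. Chebyshev's inequality and the definition of $\hat\tau$ give
\begin{equation}\label{eq:expand}
(P_nT)(\hat\tau-\tau)=(P_n-P)m^*+\sum_k\frac{n_k}{n}\,P\hat m_k+o_P(n^{-1/2}).
\end{equation}
Also $P_nT\to\pi$ in probability. It remains to bound $P\hat m_k$.

\paragraph{Part (i).}
If $d^*=d$ or $q^*=q$, then $Pm^*=0$ by Lemma~\ref{lem:two}. Hence $|P\hat m_k|\le r_k=o_P(1)$, and the right side of \eqref{eq:expand} tends to zero by the law of large numbers.

\paragraph{Parts (iii) and (iv).}
Now $m^*=\pi\psi$, which is square-integrable and has mean zero. If $P\hat m_k=o_P(n^{-1/2})$ for each $k$, then \eqref{eq:expand} and the central limit theorem give \eqref{eq:linear}. Under surjectivity, efficiency then follows from part (ii) and the result quoted in Appendix~\ref{app:reg}.

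For (iv), subtract $P\,m(\hat d,q)=0$ and condition on $(Z,X)$ in the EC:
\begin{equation}\label{eq:bias}
P\hat m_k=\E[C(\hat q-q)(\Delta-\hat d)]
=-\langle\hat q-q,F(\hat d-d)\rangle
=-\langle F'(\hat q-q),\hat d-d\rangle .
\end{equation}
The Cauchy--Schwarz inequality gives $P\hat m_k=o_P(n^{-1/2})$.

For (iii), we first recall why $\hat\beta$ converges at the parametric rate. Divide the first-order Taylor remainder of $\phi$ at $\beta_0$ by $|\beta-\beta_0|$, and take the supremum over $0<|\beta-\beta_0|\le\rho$. By condition 3, this supremum decreases to zero as $\rho\downarrow0$ and is dominated by an integrable function. Dominated convergence, the law of large numbers and condition 1 then give
\[
0=P_n'\phi(\beta_0)+\{J+o_P(1)\}(\hat\beta-\beta_0).
\]
By condition 2, $\hat\beta-\beta_0=O_P(n^{-1/2})$. Next, $B(\beta)=P\,m(d(\cdot;\alpha),q(\cdot;\gamma))$ is differentiable at $\beta_0$ by condition 3. By Lemma~\ref{lem:two}, it vanishes near $\beta_0$ whenever $\alpha=\alpha_0$ or $\gamma=\gamma_0$, so all its partial derivatives at $\beta_0$ are zero. Therefore $P\hat m_k=B(\hat\beta)=o_P(n^{-1/2})$. \qed

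\begin{remark}[Moments of the trend]\label{rem:moments}
Finite variance of $\Delta$ in the EC can be replaced by $\|\mu\|<\infty$ and $\E[C|q\Delta|]<\infty$, with $\mu$ as in Appendix~\ref{app:id}. The proof in \citep{park} needs the first condition to apply completeness and the second to define its weighting formula. Under these conditions we still have $\|\mu-\nu\|\le\|\mu\|+\|d\|<\infty$, and $m(g,q)$ is still integrable for $g\in H_W$.

The only other change is in \eqref{eq:fixed}. There, restrict to bounded mean-zero $\ell$ that equal a constant $c$ on $\{C=1,\,|\delta|>N\}$ for some $N$. Such functions remain dense, as one sees by truncating and recentering. For each of them, $\EC[\ell\delta\mid Z,X]=\EC[(\ell-c)\delta\mid Z,X]$ is bounded, so the contraction argument applies unchanged.
\end{remark}

\end{document}
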